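\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Edge Dynamics in Social Network Formation:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the network formation model of Celis and Mousavifar, agents pay for directed edges and benefit from the agents they reach. Their main theorem concerns the directed setting, with a common edge cost and no limit on path length. It states that random single-edge updates lead almost surely, from any initial network, to one in which no agent gains by adding or deleting an edge. We give a short, self-contained proof. It maximizes one quantity: the number of agents whom everyone reaches, minus the total cost of the edges. The argument also shows that, with $n$ agents, $O(n^3)$ suitably chosen updates suffice. For the bidirected setting, in which both endpoints of a connection pay a positive cost, we give a one-paragraph proof of their polynomial bound on the expected convergence time and improve it from $O(n^6)$ to $O(n^4)$.
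\end{abstract}

\section{Introduction}

The users of a social network revise their connections one at a time and without coordination. Each revision changes what other connections are worth, so it is natural to ask whether the process ever comes to rest. Celis and Mousavifar \cite{CM15} study this question in a model where agents are nodes, edges are costly, and reaching other agents is rewarded. They prove convergence in two settings:
\begin{enumerate}
\item the \emph{directed} setting, where an agent builds an edge on her own at cost $c$ and paths of any length count, and
\item the \emph{bidirected} setting, where both endpoints pay a positive cost and paths of length at most $k$ count.
\end{enumerate}
The first is the hard case. Its proof \cite[Theorem 13]{CM15} runs an eight-step procedure on the strongly connected components of the network. It uses nine lemmas and several different measures of progress.

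We replace the procedure with a single extremal choice. Call the set of agents whom everyone reaches the \emph{core}. Among the networks with a nonempty core that the dynamics can produce, take one that maximizes the size of the core minus the total edge cost. Either no agent wants to add or delete an edge in it, or the agents can profitably delete all of its edges, one after another. The proof covers every $c\ge 0$, including integer costs, where ties occur. To cover both convergence theorems of \cite{CM15}, we also give a separate short argument for the bidirected setting.

\section{Preliminaries}

Let $V$ be a set of $n\geq 2$ agents. This section describes the directed setting; the bidirected one is defined in Section~\ref{sec:bi}.

\subsection{The Model}

A network is a directed graph $G=(V,E(G))$ without loops or parallel edges. The edge $uv$ points from $u$ to $v$ and is owned by $u$. Let $R_G(u)$ be the set of vertices that $u$ reaches by a directed path, \emph{including $u$ itself}.\footnote{Counting $u$ adds $1$ to all utilities and so affects no decision.} Given a cost $c\ge0$, the utility of $u$ is
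\[
U_G(u)=|R_G(u)|-c\cdot d^+_G(u),
\]
where $d^+_G(u)$ is the out-degree of $u$. In the notation of \cite{CM15}, this is the case $c_s=c$, $c_\ell=0$, $k=\infty$.

\subsection{Dynamics}

\begin{defn}[Moves]
An absent edge is \emph{addable} if adding it strictly raises its owner's utility. A present edge is \emph{removable} if deleting it does so. A \emph{move} adds one addable edge or deletes one removable edge. A graph is \emph{accessible} from $G$ if it results from $G$ by a finite, possibly empty, sequence of moves.
\end{defn}

\begin{defn}[Edge Dynamics]
Every round draws a potential edge, uniformly and independently of the past. If that edge is addable or removable, the corresponding move is made. Otherwise nothing changes.
\end{defn}

\subsection{Stability}

\begin{defn}[Stability]
A network is \emph{stable} if it has neither an addable nor a removable edge.
\end{defn}

\begin{rem}\label{rem:nash}
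This is the condition at which the proof in \cite{CM15} terminates (its step 2). That paper also identifies it with Nash equilibrium \cite[Proposition 7]{CM15}, but in the directed setting the two notions differ. Let $c=3/2$, and take a directed triangle together with two further vertices $x,y$, each having one edge into the triangle. Any deletion loses at least two vertices and any addition gains at most one, so the dynamics never leave this graph. Yet $x$ would gain by \emph{replacing} her edge with $xy$. Convergence to a Nash equilibrium is therefore false, and the theorem has to be read with the definition above.
\end{rem}

\subsection{Preliminary Observations}

Adding $uv$ enlarges $R_G(u)$ to $R_G(u)\cup R_G(v)$. Hence, for any $u,v\in V$,
\begin{equation}\label{eq:add}
uv \text{ is addable} \iff |R_G(v)\setminus R_G(u)|>c.
\end{equation}
(The inequality itself forces $u\neq v$ and $uv\notin E(G)$.) In particular, the empty graph is stable when $c\ge1$. Likewise, for $uv\in E(G)$,
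\begin{equation}\label{eq:rem}
uv \text{ is removable} \iff |R_G(u)\setminus R_{G-uv}(u)|<c.
\end{equation}

\section{Related Work}

The directed game is the one-way flow model of Bala and Goyal \cite{BG00}, who analyze dynamics in which agents revise their whole strategies. Billand, Bravard and Sarangi \cite{BBS08} and Derks and Tennekes \cite{DT09} study the existence of Nash networks when agents are heterogeneous. Derks, Kuipers, Tennekes and Thuijsman \cite{DKTT08} prove almost sure convergence to a Nash network for a broad class of payoffs, when an agent may add, delete or replace one link per turn. Replacements are not available in the edge dynamics, and Remark~\ref{rem:nash} shows that they change the outcome.

The closest work is \cite{CM15} itself, along with its later version \cite{CM17}, which keeps the eight-step procedure. We know of no other proof of the directed theorem. Several of our ingredients come from theirs, although we prove all that we use. The reduction to finding one sequence of moves is the same. The edge added in Lemma~\ref{lem:moves}(a) is essentially the one added in their step 8. Lemma~\ref{lem:small} condenses two of their observations \cite[Lemmas 17 and 18]{CM15}: without removable edges, sink components other than isolated vertices are large, and a large component is worth linking to. What is new is the potential $\Phi$ below. It makes it unnecessary to classify components, to merge them in a particular order, or to show that an edge never becomes addable again.

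The general techniques are standard. The existence of an improving path to equilibrium from every state is known as weak acyclicity \cite{Y93,FJS13}. It can be certified by a potential that some improving move increases (see, e.g., \cite{MAS09}). Laoutaris, Rajaraman, Sundaram and Teng \cite{LRST07} use the reach of vertices in sink components to show that best responses in a bounded-degree game produce a strongly connected graph. In Section~\ref{sec:bi} we combine additive drift (see, e.g., \cite{HY01}) with the observation from \cite{CM15} that a fully deleted connection never returns. The potential there is a reweighting of theirs.

\section{Dynamics}

The two settings are treated independently, in Sections~\ref{sec:dir} and~\ref{sec:bi}.

\subsection{The Directed Setting ($c_\ell=0$)}\label{sec:dir}

\begin{thm}[Celis and Mousavifar]\label{thm:main}
In the directed setting with no limit on path length, for every cost $c\ge0$ and every initial graph, the edge dynamics reach a stable graph with probability $1$.
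\end{thm}

Define the \emph{core} and the \emph{potential} of a graph $G$ by
\[
K(G)=\bigcap_{v\in V}R_G(v)
\qquad\text{and}\qquad
\Phi(G)=|K(G)|-c\,|E(G)|.
\]
We use two short lemmas about the core, which follow the main argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The dynamics form a finite Markov chain in which stable graphs are absorbing and every move has positive probability. So it is enough to show that a stable graph is accessible from every initial graph. Fix an initial graph and suppose that none is. Then
\begin{equation}\label{eq:big}
|K(G)|\ge\max\{c,1\}\quad\text{for every accessible $G$ with no addable edge.}
\end{equation}
Indeed, if $c<1$ then $K(G)=V$ by \eqref{eq:add}. If $c\ge1$ then the empty graph is stable, hence not accessible, and Lemma~\ref{lem:small} gives $|K(G)|\ge c$.

By \eqref{eq:big}, adding addable edges for as long as possible yields an accessible graph with a nonempty core. Among all accessible graphs with a nonempty core, let $G$ maximize $\Phi$.

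The graph $G$ has no addable edge, since otherwise Lemma~\ref{lem:moves}(a) gives a move that enlarges the core and raises $\Phi$. Hence $|K(G)|\ge c$ by \eqref{eq:big}. It has no removable edge either: by Lemma~\ref{lem:moves}(b), deleting one would raise $\Phi$ and leave a core of size greater than $|K(G)|-c\ge0$. So $G$ is stable, a contradiction.
\end{proof}

\begin{lem}\label{lem:moves}
Let $G$ have a nonempty core.
\begin{enumerate}
\item[(a)] If $G$ has an addable edge, then it has one whose addition enlarges the core by more than $c$ vertices.
\item[(b)] Deleting any removable edge shrinks the core by fewer than $c$ vertices.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $uv$ be addable and let $r\in K(G)$. Everyone reaches $r$, so $R_G(r)=K(G)\subseteq R_G(u)$. Therefore
\[
|R_G(v)\setminus K(G)|\ \ge\ |R_G(v)\setminus R_G(u)|\ >\ c,
\]
and $rv$ is addable by \eqref{eq:add}. In $G+rv$ everyone reaches all of $R_G(v)$ through $r$.

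(b) Let $uv$ be removable, and let $z$ leave the core when $uv$ is deleted. Some vertex $w$ reaches $z$ in $G$ but not in $G-uv$. A path from $w$ to $z$ in $G$ must use $uv$, so its initial segment takes $w$ to $u$ in $G-uv$. Thus $u$ cannot reach $z$ in $G-uv$, and $z\in R_G(u)\setminus R_{G-uv}(u)$. By \eqref{eq:rem} there are fewer than $c$ such vertices.
\end{proof}

\begin{lem}\label{lem:small}
If $G$ has no addable edge, then $|K(G)|\ge c$ or the empty graph is accessible from $G$.
\end{lem}

\begin{proof}
Delete removable edges one at a time until none is left, and suppose that the resulting graph $H\subseteq G$ still has an edge. Choose $uv\in E(H)$ so that $S=R_H(v)$ is as small as possible. Every $w\in S$ is the head of an edge of $H$ and has $R_H(w)\subseteq S$, so $R_H(w)=S$ by minimality. Thus every vertex of $S\cup\{u\}$ reaches all of $S$.

By deleting $uv$ from $H$, the agent $u$ could lose only vertices of $S\setminus\{u\}$. As $uv$ is not removable in $H$, we have $|S\setminus\{u\}|\ge c$. So $S\cup\{u\}$ is a subset of $R_G(u)$ with more than $c$ vertices. Every vertex $x$ reaches one of them in $G$, since otherwise $xu$ would be addable in $G$ by \eqref{eq:add}. Hence $S\subseteq K(G)$, and $|K(G)|\ge c$.
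\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The same two lemmas also bound the number of moves needed.

\begin{cor}\label{cor:short}
In the setting of Theorem~\ref{thm:main}, from every graph some sequence of $O(n^3)$ moves leads to a stable graph. The implied constant does not depend on $c$.
\end{cor}

\begin{proof}
Conditions \eqref{eq:add} and \eqref{eq:rem} compare $c$ only with integers in $[0,n-1]$, so we may assume that $c\le n$ and that $2c$ is an integer. First add edges until none is addable, which takes at most $n^2$ moves. Then, as long as the graph is unstable and its core has size at least $c$, delete a removable edge and apply Lemma~\ref{lem:moves}(a) until no edge is addable. By Lemma~\ref{lem:moves}, each of these moves keeps the core nonempty and raises $\Phi$, necessarily by at least $1/2$. Since $-n^3\le\Phi\le n$, there are $O(n^3)$ of them.

If the resulting graph is unstable, it has no addable edge and its core has size less than $c$. Then $c\ge1$, as otherwise the core would be $V$. By the proof of Lemma~\ref{lem:small}, at most $n^2$ deletions now lead to the empty graph, which is stable.
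\end{proof}

\subsection{The Bidirected Setting ($c_s,c_\ell>0$)}\label{sec:bi}

Here the \emph{link} from $u$ to $v\ne u$ has two halves. The speaking edge $s_{uv}$ is owned by $u$ and costs her $c_s$. The listening edge $\ell_{vu}$ is owned by $v$ and costs her $c_\ell$. A link is \emph{complete} if both halves are present. Fix $k\in\{1,2,\dots,\infty\}$, and say that $u$ reaches $v$ if a directed path of at most $k$ complete links leads from $u$ to $v$. An agent receives one unit for each other agent she reaches and one unit for each other agent who reaches her, and she pays for the edges she owns.

Addable and removable edges, stability and the edge dynamics are defined as before, now with $2n(n-1)$ potential edges. A round of the \emph{vertex dynamics} draws an agent, an edge type (speaking or listening) and an action (add or delete), uniformly and independently. The agent then adds all of her currently addable edges of that type, or deletes all of her currently removable ones, according to the action.

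\begin{thm}\label{thm:bi}
Let $c_s,c_\ell>0$. For every $k$ and every initial network, the expected number of rounds until the network is stable is at most $6n^4$ for the edge dynamics and at most $12n^3$ for the vertex dynamics.
\end{thm}

\begin{proof}
In one round, each addable or removable edge changes with probability $p$, where $p=1/(2n(n-1))$ for the edge dynamics and $p=1/(4n)$ for the vertex dynamics. The two halves of a link never change in the same round. Give a link weight $0$, $2$ or $3$ according to whether zero, one or two of its halves are present, and let $\Psi_t\in[0,3n(n-1)]$ be the total weight after $t$ rounds. A lone half has positive cost and brings no benefit. Consequently:
\begin{itemize}
\item a link of weight $0$ has no addable half, and does not change;
\item a link of weight $2$ has a removable half, so its expected change in weight is at most $-2p+p=-p$;
\item a link of weight $3$ cannot gain weight, and its expected change is at most $-p$ if it has a removable half.
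\end{itemize}
So in any unstable network the total weight falls by at least $p$ in expectation. If $\tau$ is the first time at which the network is stable, then $0\le\mathbb{E}[\Psi_t]\le\Psi_0-p\sum_{i=0}^{t-1}\Pr[\tau>i]$ for all $t$. Letting $t\to\infty$ gives $\mathbb{E}[\tau]\le 3n(n-1)/p$.
\end{proof}

\begin{rem}
In this setting stable networks are also Nash equilibria. A stable network has no lone halves, so an agent completes no link by buying new edges. A simple path that starts or ends at $v$ uses exactly one edge owned by $v$, so deleting different single edges of $v$ destroys disjoint sets of her units of benefit. Deleting several edges at once thus loses at least the sum of the individual losses, and by stability this sum is at least the cost saved.
\end{rem}

\section{Discussion \& Future Work}

The potential $\Phi$ does not increase along every move. When the core is nonempty, an addition by an agent outside it lowers $\Phi$ by $c$. Corollary~\ref{cor:short} therefore provides one short route to stability, but no polynomial bound on the expected time taken by the random dynamics. We do not resolve the conjecture of \cite{CM15} that convergence in the directed setting is fast.

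The directed setting with a finite limit $k$ on path length, also left open in \cite{CM15}, is not covered here. Both lemmas of Section~\ref{sec:dir} rely on reachability being transitive, which fails for finite $k$. It would be interesting to find a substitute for the core in that case.

\end{document}
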